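# A Short Proof of Asymptotic Normality for the Random Forest Estimator of Restricted Mean Survival Time

Claude

*Autonomous unpublished manuscript*

Liu and Li (2021) estimate the heterogeneous restricted mean survival time (hRMST) by an honest random forest with Cox-estimated censoring weights, and give a central limit theorem for the estimate. We present a short, self-contained proof of this theorem under their eight assumptions and their conditions on the splits. It covers their whole range of subsample sizes and normalizes by the exact variance of the estimator. Their statement leaves the covariate law, the leaf size and the number of trees unspecified. We take bounded leaf sizes, sufficiently many trees, and a covariate density on the unit cube that is bounded above and below. The theorem then holds at every continuity point of the density, and at almost every point in any case. An example shows that it can fail at an exceptional point. The main step is a single covariance calculation, which replaces the usual analysis of the projection of an individual tree.

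Keywords: central limit theorem, censored data, honest forest, inverse probability weighting, subsampling

## 1. INTRODUCTION

When follow-up is limited, a survival time $T$ is often summarized by its mean up to a horizon $L$. Given covariates $X=x$, this is the hRMST,
$$\mu^L(x)=E[T\wedge L\mid X=x].$$
Tian et al. (2014) and Wang and Schaubel (2018) model it through a link function. Liu and Li (2021) avoid the link function by combining forest weights with inverse probability of censoring weights (IPCW). Their Theorem 1 states that the resulting estimate is asymptotically normal and centered at $\mu^L(x)$.

The established route to such a theorem has several stages. Wager and Athey (2018), extending Wager (2014), bound the bias of a tree and prove a variance bound for potential nearest neighbors. They deduce that the Hájek projection of a tree retains enough of its variance, a property called incrementality. They transfer this property to double-sample trees and then pass to the forest. Athey et al. (2019) use empirical process theory to couple the solution of an estimating equation to such a forest. The estimated censoring weights must also be controlled, for which the standard tool is the martingale theory of Andersen and Gill (1982).

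Later work continues to invoke these forest results (Cui et al., 2023; Kundu and Linero, 2026). Peng et al. (2022) give another proof of a tree-level variance bound, and Ritzwoller and Syrgkanis (2026) sharpen the projection step. Bladt and Lemvig (2026) give elementary proofs of consistency. Our comparison is with this literature, on which the main text of Liu and Li builds. We have not consulted their supplement.

We keep the projection step and shorten the rest by three observations.

1. **The variance can be bounded for the whole forest at once.** The forest puts almost all of its weight on about $n/s$ observations, where $s$ is the subsample size. Its covariance with the plain sum of their residuals forces a variance of about $s/n$. Incrementality and its double-sample extension are not needed.
2. **A crude analysis of the Cox model suffices.** In the range of the theorem, the standard error is polynomially larger than $n^{-1/4}$. Concavity gives that rate for the censoring weights, without martingales or a score expansion.
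3. **One algebraic identity linearizes the estimator in $L^2$.** This replaces the coupling argument and also identifies the exact variance.

Section 2 defines the estimator. Section 3 states the assumptions and the theorem, and section 4 gives the proof. Section 5 is a brief discussion. The Supplementary Material contains the example, which the proof does not use.

## 2. THE RANDOM FOREST ESTIMATOR OF THE hRMST

Let $(X_i,T_i,C_i)$, $i\le n$, be i.i.d., with the nonnegative survival and censoring times $T_i$ and $C_i$ independent given $X_i$. We observe $X_i$, $Z_i=T_i\wedge C_i$ and $\delta_i=1\{T_i\le C_i\}$. Fix the end of follow-up $\tau>L$, and put $Z_i^L=Z_i\wedge L$ and $\delta_i^L=1\{T_i\wedge L\le C_i\}$.

### 2.1. Censoring Weights

Censoring follows a Cox model with coefficient $\beta_C$ and cumulative baseline hazard $\Lambda$. Write $d_i=1\{\delta_i=0,\ Z_i<\tau\}$ and
$$r_n(t,b)=\frac1n\sum_i1\{Z_i\ge t\}e^{b'X_i},\qquad r(t,b)=E\,r_n(t,b).$$
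The log partial likelihood and the Breslow estimator are
$$\ell_n(b)=\frac1n\sum_i d_i\{b'X_i-\log r_n(Z_i,b)\},\qquad \hat\Lambda(t)=\frac1n\sum_i\frac{d_i1\{Z_i\le t\}}{r_n(Z_i,\hat\beta_C)},$$
where $\hat\beta_C$ maximizes $\ell_n$, and is zero if there is no maximizer. The true and estimated IPCW are
$$w_i=\delta_i^L\exp\{\Lambda(Z_i^L)e^{\beta_C'X_i}\},\qquad \hat w_i=\delta_i^L\exp\{\hat\Lambda(Z_i^L)e^{\hat\beta_C'X_i}\}.$$

### 2.2. Forest Weights

Each tree uses a random seed $\Theta$, independent of the data. The seed selects $s$ indices uniformly without replacement, divides them into halves $I$ and $J$, and randomizes the splits. The tree is honest: its axis-parallel splits use only $\Theta$ and the observations in $J$. The splitting criterion plays no role in the proof.

Fix a test point $x$ and let $A$ be the leaf containing it. With $0/0=0$, put
$$S_i=\frac{1\{i\in I,\ X_i\in A\}}{|\{j\in I:X_j\in A\}|}.$$
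The forest weight $\alpha_i$ is the average of $S_i$ over $B$ independent seeds. For $B=\infty$ it is $\bar\alpha_i=E_\Theta S_i$. The estimator
$$\hat\mu^L(x)=\frac{\sum_i\alpha_i\hat w_iZ_i^L}{\sum_i\alpha_i\hat w_i}$$
always lies in $[0,L]$ and satisfies
$$\sum_i\alpha_i\hat w_i\{Z_i^L-\hat\mu^L(x)\}=0.\tag{1}$$

## 3. ASYMPTOTIC DISTRIBUTION OF $\hat\mu^L(x)$

The first eight assumptions are those of Liu and Li, with their numbering.

**Assumption 1.** *The function $\mu^L$ is Lipschitz.*

**Assumption 2.** *$P(C>L\mid X=u)\ge\epsilon_L>0$ for all $u$.*

**Assumption 3.** *$\mathrm{Var}(T\wedge L\mid X=u)>0$ for all $u$.*

**Assumption 4.** *On $[0,\tau)$, the conditional hazard of $C$ is $\lambda(t)e^{\beta_C'X}$, and $\Lambda(t)=\int_0^t\lambda$.*

**Assumption 5.** *The covariates are bounded. We scale them to lie in $[0,1]^p$.*

**Assumption 6.** *The baseline hazard $\lambda$ is bounded.*

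**Assumption 7.** *The information matrix $\Omega_C=E[d_1\nabla_b^2\log r(Z_1,\beta_C)]$ is positive definite.*

**Assumption 8.** *$P(Z\ge t\mid X=u)\ge r_0>0$ for all $u$ and all $t\le\tau$.*

Liu and Li state no further condition on the law of $X$. The theorem of Wager and Athey (2018), from which their threshold $\beta_{\min}$ comes, takes $X$ uniform. We need less. Write $P_X$ for the law of $X$, and call an axis-parallel rectangle a box.

**Assumption 9.** *$X$ has a density on $[0,1]^p$ bounded away from zero and infinity. Over boxes $R\subset[0,1]^p$ containing $x$, the ratio $P_X(R)/\mathrm{vol}(R)$ has a limit as $\mathrm{diam}(R)\to0$.*

The limit exists at every continuity point of the density. It also exists at almost every $x$, because the averages of a bounded measurable function over shrinking boxes converge to it almost everywhere (Jessen et al., 1935). Proposition 1 in the Supplementary Material shows that the theorem is false if this condition is omitted.

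The trees satisfy the following conditions, for fixed $0<\omega\le1/2$, $\pi>0$ and $k\ge1$.

- **(T1)** Each child of a node receives at least a fraction $\omega$ of the node's $J$-observations.
- **(T2)** Given the data, the two halves and the earlier splits, each coordinate is split next with probability at least $\pi$.
- **(T3)** Each leaf contains between $1$ and $k$ of the $J$-observations.

Liu and Li state (T1) and (T2). Condition (T3) is the stopping rule in the definition of a regular tree in Wager and Athey (2018). Without such a rule, a tree that never splits would be allowed. We also allow the *double-sample variant* of that paper, in which splits may use the covariates in $I$, and (T1) and (T3) count $I$-observations. Symmetry of the trees is not needed.

**Theorem 1.** *Suppose that Assumptions 1–9 and (T1)–(T3) hold. Let $s\asymp n^\beta$, where*
$$\beta_{\min}:=1-\left(1+\frac{\pi^{-1}\log(\omega^{-1})}{\log((1-\omega)^{-1})}\right)^{-1}<\beta<1.$$
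*Let $B=\infty$, or $B\ge n^{\beta'}$ for some $\beta'>1-\beta$. Then $\sigma_n^2(x)=\mathrm{Var}(\hat\mu^L(x))=n^{\beta-1+o(1)}\to0$, and*
$$\frac{\hat\mu^L(x)-\mu^L(x)}{\sigma_n(x)}\to_d N(0,1).$$

The printed theorem of Liu and Li displays only $\beta_{\min}$. We read it as the lower end of the range for $\beta$, as in the results they follow.

## 4. PROOF OF THEOREM 1

We use the inequalities of Bernstein and Hoeffding for independent sums, Lindeberg's theorem, and the orthogonal decomposition recalled in section 4.1. No result about forests or Cox estimators is assumed.

Throughout, $n$ is large and $c$ denotes a positive constant that may change. We write $a_n\lesssim b_n$ for $a_n\le n^{o(1)}b_n$. Put
$$\nu=\frac sn,\qquad \gamma=\log\frac1{1-\omega},\qquad \kappa=\frac{\pi\gamma}{\log(1/\omega)}\le1.$$
Then $\beta_{\min}=1/(1+\kappa)\ge1/2$, so the conditions on $s$ and $B$ give
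$$\nu+s^{-\kappa/2}+n^{-1/4}+B^{-1/2}=O(n^{-c}\sqrt\nu).\tag{2}$$
The next three lemmas produce the first three error terms in (2). Section 4.4 shows that the main term has size $\sqrt\nu$, up to a factor $n^{o(1)}$.

### 4.1. Averages Over Subsamples

The first lemma is the projection bound of Wager (2014) and Wager and Athey (2018). We prove it by Cauchy–Schwarz, in the spirit of the revealment bound of Schramm and Steif (2010).

**Lemma 1.** *Let $W$ be a function of $\Theta$ and the observations in $I\cup J$, with $|W|\le1$. Then $Y=E_\Theta W-EW$ can be written as $\sum_i\xi_i+\rho$, where the $\xi_i$ are independent and centered, $|\xi_i|\le2\nu$, and $\|\rho\|_2\le\nu$. Moreover $\|Y\|_4=O(\sqrt\nu)$.*

*Proof.* Let $E_i$ integrate out observation $i$. Every square-integrable function $F$ of the data is the sum of the orthogonal terms
$$F_Q=\prod_{i\in Q}(1-E_i)\prod_{i\notin Q}E_i\,F,\qquad Q\subset\{1,\dots,n\}$$
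(Efron and Stein, 1981). For fixed $\Theta$ we have $W_Q=0$ unless $Q\subset I\cup J$, and this event has probability at most $\nu^{|Q|}$. By Cauchy–Schwarz in $\Theta$,
$$\|E_\Theta W_Q\|_2^2\le\nu^{|Q|}EW_Q^2,\qquad\text{while}\qquad\sum_QEW_Q^2=EW^2\le1.$$
Take $\xi_i=E_\Theta W_{\{i\}}$, $\xi=\sum_i\xi_i$ and $\rho=\sum_{|Q|\ge2}E_\Theta W_Q$. Orthogonality gives $E\xi^2\le\nu$ and $E\rho^2\le\nu^2$. Also $|W_{\{i\}}|\le2\cdot1\{i\in I\cup J\}$, so $|\xi_i|\le2\nu$.

Finally, $|Y|\le2$ and $|Y|\le2\max(|\xi|,|\rho|)$, so $Y^4\le16\xi^4+16\rho^2$. By independence, $E\xi^4\le3\nu^2+4\nu^3$. ∎

### 4.2. The Leaf Containing $x$

A box that contains $x$ and has volume at most $h$ lies in
$$H_h=\Big\{u\in[0,1]^p:\prod_j|u_j-x_j|\le h\Big\}.$$
This region underlies the potential nearest neighbors of Lin and Jeon (2006). For each fixed $a\in(0,1)$, Markov's inequality gives
$$P_X(H_h)\le h^a\int\prod_j|u_j-x_j|^{-a}\,dP_X(u)=O(h^a).\tag{3}$$

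Let $q=E\sum_iS_i$ be the probability that $A$ contains an $I$-observation. Part (a) below follows the idea of Meinshausen (2006) and Wager and Athey (2018). Uniform control of counts in boxes is used in this setting by Wager and Walther (2015).

**Lemma 2.** *(a) $E\,\mathrm{diam}(A)^2\lesssim s^{-\kappa}$. (b) $P\{\mathrm{vol}(A)>s^{-1}\log^2n\}=O(1/n)$. (c) $q\gtrsim1$.*

*Proof.* Let $m\sim s/2$ be the size of the half counted in (T1) and (T3), and let $\#R$ be the number of its points in $R$. With probability $1-O(1/n)$,
$$\sup_{\text{boxes }R}\Big|\sqrt{\#R}-\sqrt{mP_X(R)}\Big|=O(\sqrt{\log n}).\tag{4}$$
For the $O(m^{2p})$ boxes with corners on the grid of mesh $1/m$, this follows from Bernstein's inequality and a union bound. Any other box lies between two grid boxes, the inner one possibly empty, whose probabilities differ by $O(1/m)$. This proves (4). Since $\#A\le k$, part (b) follows.

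For (a), condition on the data and the halves, and suppose (4) holds. Let $A_0\supset A_1\supset\cdots$ be the nodes containing $x$. Let $t_n$ be the largest integer with $\omega^{t_n}m\ge\log^2n$. For $t<t_n$, (T1) and (T3) show that $A_t$ is split and that both children hold at least $\log^2n$ points. By (4), each child receives at least a fraction $\omega-o(1)$ of $P_X(A_t)$.

The side being cut shrinks by the same factor as the volume. By the density bounds, this factor is at most $1-c$. Since $\omega\le1/2$,
$$\gamma<\omega+\omega^2\le1-(1-\omega)^2\le3/4.$$
Assumption 9 therefore gives an $\eta>0$ such that the squared factor is at most $1-\gamma$ whenever $\mathrm{diam}(A_t)\le\eta$.

For some constant $l$, the diameter is at most $\eta$ once every coordinate has been cut $l$ times. By (T2), the number $K_{jt}$ of cuts on coordinate $j$ in the first $t$ steps satisfies $E\,4^{-K_{jt}}\le(1-3\pi/4)^t$. Hence, by (T2) and Markov's inequality, $a_t=E\,\mathrm{diam}(A_t)^2$ obeys
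$$a_{t+1}\le(1-\pi\gamma)a_t+p\,P\{\mathrm{diam}(A_t)>\eta\}\le(1-\pi\gamma)a_t+p^24^l(1-3\pi/4)^t.$$
As $\gamma<3/4$, it follows that $a_{t_n}=O(e^{-\pi\gamma t_n})=O(\omega^{\kappa t_n})\lesssim s^{-\kappa}$. The failure of (4) contributes only $O(1/n)$. This proves (a).

For (c), we have $q=1$ in the double-sample variant. Otherwise, fix $\epsilon>0$ and put $h=s^{-1-\epsilon}$. By (3), with probability tending to one no $J$-observation lies in $H_h$. In that case $\mathrm{vol}(A)>h$, because $A$ contains a $J$-observation. The $I$-observations are independent of $A$, so
$$q\ge(1-o(1))\{1-(1-ch)^{|I|}\}\ge c's^{-\epsilon}$$
for a constant $c'>0$. Since $\epsilon$ was arbitrary, (c) follows. ∎

### 4.3. The Censoring Weights

We need only a quantitative form of the concavity argument that Andersen and Gill (1982) use for consistency.

**Lemma 3.** *With probability $1-O(1/n)$, $\max_i|\hat w_i-w_i|=O(e_n)$, where $e_n=(n^{-1}\log n)^{1/4}$.*

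*Proof.* On the set $t\le\tau$, $|b-\beta_C|\le1$, Assumptions 5 and 8 give $r(t,b)\ge c$. Consider the three i.i.d. averages
$$r_n(t,b),\qquad\frac1n\sum_id_i\{b'X_i-\log r(Z_i,b)\},\qquad\Lambda_n(t)=\frac1n\sum_i\frac{d_i1\{Z_i\le t\}}{r(Z_i,\beta_C)}.$$
Their summands are bounded, Lipschitz in $b$ and monotone in $t$. Apply Hoeffding's inequality with $b$ in a $1/n$-net and $t$ at the endpoints and the $j/n$-quantiles of $Z$, including one-sided limits. With probability $1-O(1/n)$, all three averages are then uniformly within $O(e_n^2)$ of their means. We work on this event. In particular $\ell_n=\ell+O(e_n^2)$, where $\ell$ is the mean of the second average.

Integrating over the conditional density of $C$ gives, for bounded $g$,
$$E[d_1g(Z_1,X_1)]=\int_0^\tau E\big[g(t,X)1\{Z\ge t\}e^{\beta_C'X}\big]\lambda(t)\,dt.$$
Thus $E\Lambda_n=\Lambda$ and $\nabla\ell(\beta_C)=0$. Since $\nabla^2\ell(\beta_C)=-\Omega_C$, we have $\ell(b)\le\ell(\beta_C)-c|b-\beta_C|^2$ near $\beta_C$. For a large constant $K$, it follows that $\ell_n(b)<\ell_n(\beta_C)$ on the sphere $|b-\beta_C|=Ke_n$. The function $\ell_n$ is concave, so it has a maximizer and every maximizer lies inside this sphere.

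Consequently $r_n(t,\hat\beta_C)=r(t,\beta_C)+O(e_n)$, and so $\hat\Lambda=\Lambda_n+O(e_n)=\Lambda+O(e_n)$, uniformly in $t$. Substituting into the definition of $\hat w_i$ proves the lemma. ∎

### 4.4. Asymptotic Normality

Write $\mu=\mu^L$ and $\hat\mu=\hat\mu^L(x)$, and define
$$\varepsilon_i=w_i\{Z_i^L-\mu(X_i)\},\qquad N=\sum_i\bar\alpha_i\varepsilon_i,\qquad D=\sum_i\bar\alpha_iw_i.$$
We have $w_i\le1/\epsilon_L$, $E[w_i\mid X_i,T_i]=1$ and $w_iZ_i^L=w_i(T_i\wedge L)$. Hence $\varepsilon_i$ is bounded and $E[\varepsilon_i\mid X_i]=0$.

By honesty, *$\bar\alpha_i$ does not depend on $(Z_i,\delta_i)$*, although it may depend on all the other responses. Therefore $EN=0$ and $ED=q$. Lemma 1, applied to constant multiples of $\sum_iS_i\varepsilon_i$ and $\sum_iS_iw_i$, gives
$$\|N\|_4+\|D-q\|_4=O(\sqrt\nu).\tag{5}$$

**Step 1: a lower bound on the variance.** Assumption 3 implies $\mu(x)<L$. On the event $Z_i\ge L$ we have $w_i\ge1$ and $Z_i^L=L$. By Assumptions 8 and 1, there is a constant $v$ with
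$$E[\varepsilon_i^2\mid X_i=u]\ge r_0\{L-\mu(u)\}^2\ge v>0$$
for all $u$ in a fixed ball around $x$. Let $H$ be the intersection of this ball with $H_h$, where $h=s^{-1}\log^2n$. Lemma 2 gives $P(A\not\subset H)\lesssim s^{-\kappa}$, so this probability is $o(q)$.

Compare $N$ with the unweighted sum
$$M=\sum_i1\{X_i\in H\}\,\varepsilon_i.$$
By (3), $EM^2=O(nP_X(H))\lesssim1/\nu$. For $j\ne i$, the product $\bar\alpha_i\varepsilon_i1\{X_j\in H\}\varepsilon_j$ has mean zero, as one sees by integrating out $(Z_i,\delta_i)$. Thus
$$E[NM]=E\sum_iS_i1\{X_i\in H\}E[\varepsilon_i^2\mid X_i]\ge v\{q-P(A\not\subset H)\}\gtrsim1.$$
By Cauchy–Schwarz,
$$\|N\|_2\ge E[NM]/\|M\|_2\gtrsim\sqrt\nu.\tag{6}$$

**Step 2: normality of $N$.** By Lemma 1, $N=\sum_i\xi_i+\rho$, where $\max_i\|\xi_i\|_\infty$ and $\|\rho\|_2$ are $O(\nu)$. By (6), both are $o(\|N\|_2)$. The remainder is therefore negligible and Lindeberg's condition holds trivially, so
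$$N/\|N\|_2\to_dN(0,1).\tag{7}$$

**Step 3: from $N$ to the estimator.** Put $\Delta=\hat\mu-\mu(x)$ and $U=D\Delta-N$. Then
$$U=\sum_i\bar\alpha_iw_i\{\mu(X_i)-\mu(x)\}+\sum_i(\alpha_i-\bar\alpha_i)w_i(Z_i^L-\hat\mu)-\sum_i\alpha_iw_i(Z_i^L-\hat\mu).$$
We bound the three sums in turn.

- The first is $O(E_\Theta\,\mathrm{diam}(A))$ by Assumption 1. Its $L^2$ norm is $\lesssim s^{-\kappa/2}$ by Lemma 2.
- Given the data, $\sum_i(\alpha_i-\bar\alpha_i)w_iZ_i^L$ and $\sum_i(\alpha_i-\bar\alpha_i)w_i$ are averages of $B$ independent, bounded, centered variables. Since $0\le\hat\mu\le L$, the second sum has $L^2$ norm $O(B^{-1/2})$.
- The third is bounded, and by (1) it equals $\sum_i\alpha_i(w_i-\hat w_i)(Z_i^L-\hat\mu)$. Its $L^2$ norm is $\lesssim n^{-1/4}$ by Lemma 3.

Multiplying $D\Delta=N+U$ by $2q-D$ gives the identity
$$q^2\Delta-qN=(q-D)N+(q-D)^2\Delta+(2q-D)U.$$
Here $\Delta$ and $D$ are bounded and $q\gtrsim1$. Hence (5) gives
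$$\|\Delta-N/q\|_2\lesssim\nu+s^{-\kappa/2}+B^{-1/2}+n^{-1/4}.$$
By (2) and (6), it follows that $\|\Delta-N/q\|_2=o(\|N\|_2/q)$.

The standard deviations of two random variables differ by at most their $L^2$ distance. So $\sigma_n(x)\sim\|N\|_2/q$, which equals $n^{o(1)}\sqrt\nu$ by (5), (6) and Lemma 2(c). Finally, $\Delta/\sigma_n(x)-N/\|N\|_2\to0$ in $L^2$, and (7) completes the proof. ∎

## 5. DISCUSSION

The main simplification is Step 1. Bounding a variance from below by the size of the region that carries the weights goes back to Lin and Jeon (2006), for forests whose splits ignore the responses. Wager and Athey (2018) apply that idea to the projection of one tree. Taking the covariance with $M$ applies it directly to an adaptive forest, since each weight only has to ignore its own response.

The proof also dispenses with two hypotheses of the Wager–Athey theorem that Liu and Li do not list: $\omega\le0.2$ and a Lipschitz conditional second moment. The second is unnecessary because Assumption 8 gives $T\wedge L$ an atom at $L$. Leaves that contain no estimation point are covered as well.

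The argument relies on bounded responses, which the restriction at $L$ and Assumption 2 provide. It determines the order of the variance only up to a factor $n^{o(1)}$, whereas the longer route gives explicit powers of $\log n$. We have not studied the variance estimator of Liu and Li, which is separate from their Theorem 1.

## SUPPLEMENTARY MATERIAL

The limit condition in Assumption 9 cannot be omitted, however close $\beta$ is to one.

**Proposition 1.** *Let $p=2$, $x=0$, $B=\infty$ and $s\asymp n^\beta$ with $0<\beta<1$. Consider trees grown on $J$ that satisfy (T1) and (T3) and choose their split coordinates by independent fair coins. There is a distribution satisfying Assumptions 1–8, with covariate density bounded away from zero and infinity, for which $P\{\hat\mu^L(0)>\mu^L(0)\}\to1$.*

*Proof.* Fix $\epsilon>0$ with $4\epsilon<\min\{(1-\beta)/2,\,1/4\}$. Let
$$\Gamma=\{u\in[0,1]^2:u_1^{1/\epsilon}/2\le u_2\le u_1^{1/\epsilon}\},$$
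and let the density be proportional to $1+K1_\Gamma$, with $K$ chosen below. Take $L=1$, $\tau=2$ and an independent standard exponential $C$. Let $T\in\{1/2,3\}$, with $P(T=3\mid X=u)=(1+u_1)/3$. Assumptions 1–8 hold, and $\mu^L(u)-\mu^L(0)=u_1/6$.

Lemmas 1 and 3 and Equations (3) and (4) do not use the limit condition. The two lemmas give
$$\sum_i\alpha_i\hat w_i\{Z_i^L-\mu^L(0)\}=\tfrac16E\sum_iS_iX_{i1}+O_P(\sqrt\nu+e_n).$$
It therefore suffices to show that $E\sum_iS_iX_{i1}\ge cs^{-4\epsilon}$.

By (T1), the depth is at most $\gamma^{-1}\log s$. Divide the coins along the path to $0$ into blocks of length $l$. For a large constant $l$, the first $\lceil\gamma^{-1}\log s\rceil$ blocks all show both faces with probability at least $s^{-\epsilon}$. We work on this event. We also require that (4) holds and that no $J$-observation lies in $H_h$, where $h=s^{-1-\epsilon}$. These requirements are independent of the coins and hold with probability tending to one.

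For a node $[0,a_1]\times[0,a_2]$, let $z$ be the smaller and $y$ the larger of $a_1^{1/\epsilon}$ and $a_2$. The area of the node lies between $z^{1+\epsilon}$ and $y^{1+\epsilon}$. Its intersection with $\Gamma$ contains $\Gamma\cap\{u_1^{1/\epsilon}\le z\}$ and is contained in $\Gamma\cap\{u_1^{1/\epsilon}\le2z\}$. That intersection thus has area of order $z^{1+\epsilon}$. Call the node *heavy* if $\Gamma$ carries at least a fraction $1-\omega/2$ of its probability.

Suppose that all ancestors of a node are heavy and hold at least $\log^2n$ points. By (4), both children of each ancestor receive at least a fraction $\omega/3$ of its intersection with $\Gamma$. This has two consequences. Each split multiplies $z$ by at least a constant $c_0\in(0,1)$ that does not depend on $K$. Also, the discarded child meets $\Gamma$, so the new value of $a_1^{1/\epsilon}$ or $a_2$, whichever was cut, is at most twice the old $z$.

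Either both coordinates were cut in the last $2l$ steps, or the root is at most $2l$ steps away. In both cases $y\le2c_0^{-2l}z$. So $\Gamma$ occupies a fraction of the node's area that is bounded below independently of $K$, and the node is heavy if $K$ is large enough.

By induction, $y=O(z)$ at the first node with fewer than $\log^2n$ points. By (4), that node has area $O(s^{-1}\log^2n)$, so its height is at most $s^{-1+\epsilon}$ for large $n$. The leaf lies inside it and has area greater than $h$. The width of the leaf is therefore at least $s^{-2\epsilon}$.

Given such a leaf, the $I$-sample meets it with probability at least $cs^{-\epsilon}$. A point falling in it has expected first coordinate at least $cs^{-2\epsilon}$. Multiplying these bounds by the probability of our event gives $E\sum_iS_iX_{i1}\ge cs^{-4\epsilon}$. ∎
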